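# Adversarial Sequence Tagging Has a Viterbi Algorithm for Three Tags but Not for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial sequence tagging is consistent for the Hamming loss, but it must solve a zero-sum game where other chain models run a single dynamic program. We determine when such a dynamic program exists. With at most three tags, the adversary has an equilibrium strategy that is uniform over six sequences, and both players' strategies can be computed exactly in linear time. With four or more tags, every continuous left-to-right recursion for the game value must carry $\Omega(T)$ real numbers along a chain of length $T$. Consistency itself causes this: the bound holds for every consistent game with finitely many actions and payoffs on adjacent tags. The four-tag Hamming game is also P-complete, and the proof shows that linear programming is P-complete even when its constraint graph is a path. With a larger constant number of tags, hardness persists for one fixed model over a finite input alphabet.

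## 1 Introduction

Chain models are useful largely because a prefix of any length can be summarized by a few numbers. For $k$ tags, structured support vector machines (SSVMs) [Tsochantaridis *et al.*, 2004] keep $k$ Viterbi scores, and conditional random fields (CRFs) [Lafferty *et al.*, 2001] keep $k$ forward weights. Both recursions also parallelize. Statistically, however, the SSVM is inconsistent for the Hamming loss [Li *et al.*, 2016], and the CRF lacks the linear regret transfer of consistent piecewise linear losses [Frongillo and Waggoner, 2021].

Adversarial sequence tagging (AST) [Li *et al.*, 2016] has a loss that is both piecewise linear and consistent. Evaluating it means solving a game, for which its authors alternate Viterbi calls with linear programs. Later solvers are iterative as well [Fathony *et al.*, 2018; Nowak-Vila *et al.*, 2020]. Is this a shortcoming of the algorithms, of the particular game, or of every consistent game?

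We show that the answer changes between three and four tags. The datasets of Li *et al.* have 4, 7, and 12 tags, so all lie above the threshold. Our results are:

1. For $k\le3$, we solve the AST game exactly in $O(T)$ arithmetic operations, using a recursion with at most 28 states (Theorem 1).
2. For $k\ge4$, every consistent game with payoffs on adjacent tags needs messages of dimension $\Omega(T)$. Up to a constant factor, nothing is better than retaining all the potentials. This result is unconditional (Theorem 2).
3. For $k\ge4$, the AST game is P-complete. Its loss, gradient, and predictions therefore cannot be computed in polylogarithmic parallel time unless $\mathrm{NC}=\mathrm P$ (Theorem 3).
4. For a larger constant $k$, the last tag predicted by one fixed AST model decides a P-complete problem. For this model, even approximating the game value to within one tagging error needs messages of $T^{\Omega(1)}$ bits (Theorem 4).

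## 2 Background and Related Work

### 2.1 Notation

A tag sequence is $\mathbf y=(y_0,\dots,y_T)\in[k]^{T+1}$. Position 0 is an unscored start position, which lets us absorb unary potentials into pairwise ones. The potential of a sequence is $\psi(\mathbf y)=\sum_{t=1}^T\psi_t(y_{t-1},y_t)$. In a trained model, each $\psi_t(a,b)$ is an inner product of parameters and features.

A *flow* $\mu=(\nu_1,\dots,\nu_T)$ is a list of probability tables on $[k]^2$ in which the right marginal of $\nu_t$ equals the left marginal of $\nu_{t+1}$. We write $q_t$ for the marginal at position $t$. Flows form a polytope $\mathcal M$. They are exactly the pairwise marginals of distributions over sequences, and every flow arises from a Markov distribution.

NC is the class of problems solvable in polylogarithmic time with polynomially many processors. All hardness statements use NC reductions.

### 2.2 Sequence Tagging Games

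A *game* is specified by a finite matrix $C$, with rows indexed by the predictor's actions and columns by pairs of tags. Let $h(\nu)=\min_r(C\nu)_r$. By the minimax theorem, the game value is

$$
\begin{aligned}
\Omega(\psi)&=\min_{p_1,\dots,p_T}\ \max_{\mathbf y}\Big[\psi(\mathbf y)+\sum_{t=1}^T\mathbb E_{r\sim p_t}C(r;y_{t-1},y_t)\Big]\\
&=\max_{\mu\in\mathcal M}\ \sum_{t=1}^T\big[\psi_t\cdot\nu_t+h(\nu_t)\big].
\end{aligned}\tag{1}
$$

The training loss is $\Omega(\psi)-\psi(\mathbf y)$. Its subgradients are the maximizing flows minus the indicator of $\mathbf y$.

Every concave piecewise linear $h$ comes from some $C$. Thus (1) covers all Fenchel–Young losses [Blondel *et al.*, 2020] whose entropy sums one piecewise linear function over the edges of the chain.

AST is the *Hamming game*, in which $C(r;a,b)=I(r\ne b)$ and $h(\nu_t)=1-\max_a q_t(a)$.

### 2.3 Consistency and Messages

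**Definition 1.** *A game is consistent if some decoder from potentials to tag sequences has the following property. For every length and every Markov distribution of $\mathbf Y$, each minimizer of $\mathbb E[\Omega(\psi)-\psi(\mathbf Y)]$ is decoded to a sequence of least expected Hamming loss.*

The Hamming game is consistent [Li *et al.*, 2016; Nowak-Vila *et al.*, 2020].

**Definition 2.** *A message of dimension $m$ at length $T$ is a continuous map $M$ from potentials $\psi=(\psi_1,\dots,\psi_T)$ to $\mathbb R^m$ such that $M(\psi)=M(\psi')$ implies $\Omega(\psi,\chi)=\Omega(\psi',\chi)$ for every list $\chi$ of further potentials.*

The Viterbi and forward recursions are messages of dimension $k$ for their respective objectives. The definition places no limit on the cost of computing or using $M$. Continuity prevents many real numbers from being packed into one.

### 2.4 Earlier Work

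For a single position, the adversarial zero-one loss has a closed form [Fathony *et al.*, 2016]. Fathony *et al.* [2018] express the structured game through marginals, as in (1), which makes it a linear program of polynomial size. Nowak-Vila *et al.* [2020] approximate it by mirror prox. General solvers for small treewidth also apply [Dong *et al.*, 2021]. None of these gives an exact recursion or rules one out.

Linear programming is P-hard [Dobkin *et al.*, 1979]. Průša and Werner [2015] encode general linear programs in local marginal polytopes, and Section 4 is in the same spirit. Their construction needs cycles, since the local polytope of a chain is integral. With two variables per inequality and bounded treewidth, feasibility is in NC [Lueker *et al.*, 1990]. We show that optimization is P-complete already on a path.

Our hardness proof borrows two ideas: the deformed cubes of Klee and Minty [1972], and the evaluation of a circuit by conditional subtractions on the digits of one number, due to Karloff and Ruzzo [1989].

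## 3 Exact Inference in Sequence Tagging Games

The adversary gains by making the most probable tags tie, and each tie is a linear equation on the flow. With three tags, these equations can only copy a value along the chain. With four, they can rescale it.

### 3.1 A Viterbi Algorithm for Three Tags

**Theorem 1.** *For $k\le3$, the Hamming game has an optimal flow whose entries are multiples of $1/6$, and of $1/2$ when $k=2$. Equilibrium strategies for both players can be computed in $O(T)$ arithmetic operations. The value and an optimal flow can be computed in NC, and there is a message of dimension at most 28.*

*Proof.* The polytopes
$$\Pi=\{\mu\in\mathcal M:\ q_t(a_t)\ge q_t(b)\text{ for all }b\text{ and }t\ge1\},$$
one for each choice of $a_1,\dots,a_T$, cover $\mathcal M$. The objective is affine on each, so some vertex $\mu$ of some $\Pi$ is optimal. Call a position $t\ge1$ *tied* if $q_t$ has more than one largest entry.

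Let $k=3$. A tied marginal is a permutation of $(u,u,1-2u)$ with $1/3\le u\le1/2$. Suppose that one of them has $u=u^*\in(1/3,1/2)$. At every tied position with $u=u^*$, let $d_t$ be the corresponding permutation of $(1,1,-2)$. At the other tied positions, let $d_t=0$.

For $u\in(1/3,1/2)$, the masses of nonempty proper sets of tags lie in disjoint intervals:
$$1-2u\in(0,\tfrac13),\quad u\in(\tfrac13,\tfrac12),\quad 1-u\in(\tfrac12,\tfrac23),\quad 2u\in(\tfrac23,1).$$
For $u\in\{1/3,1/2\}$, all such masses are endpoints of these intervals. Hence, at any tied position, the number $q_t(S)$ determines $d_t(S)$. It gives $-2,1,-1,2$ when $q_t(S)$ equals $1-2u^*,u^*,1-u^*,2u^*$, respectively, and zero otherwise.

Take consecutive tied positions $s<t$, and a connected component of the trellis edges carrying positive flow between them. Let it meet the two positions in the tag sets $S$ and $S'$. Conservation gives $q_s(S)=q_t(S')$, so $d_s(S)=d_t(S')$. The perturbation therefore extends to a signed flow on a spanning tree of the component. Before the first tied position and after the last, route it along paths of positive flow.

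We obtain a nonzero signed flow $d$ with $\mu\pm\epsilon d\in\Pi$ for small $\epsilon$. This contradicts the choice of $\mu$ as a vertex, so every tied marginal has entries in $\frac16\mathbb Z$.

The additional inequalities of $\Pi$ are slack at untied positions. Thus $\mu$ is also a vertex of the polytope of all flows with its marginals at the tied positions. This polytope is a product of network flow polytopes with supplies in $\frac16\mathbb Z$, so $6\mu$ is integral and decomposes into six paths. For $k=2$, the only tied marginal is $(1/2,1/2)$, and the same last step shows that $2\mu$ is integral.

Let $\mathcal G$ be the set of marginals with entries in $\frac16\mathbb Z$, so that $|\mathcal G|\le28$. Set $\beta_T=0$ and, for $q\in\mathcal G$,
$$\beta_{t-1}(q)=\max_\nu\big[\psi_t\cdot\nu+h(\nu)+\beta_t(q')\big].\tag{2}$$
Here $\nu$ ranges over tables with entries in $\frac16\mathbb Z$ and left marginal $q$, and $q'$ is its right marginal. This is a longest-path problem on a trellis of constant width. It gives the value and an optimal flow in $O(T)$ operations, or in NC by max-plus matrix products. The forward scores of this trellis are the required message.

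For the predictor, let $U_t(f)$ be the value of the game on positions $t,\dots,T$, where position $t$ is unscored and carries the unary potential $f$. Integrality gives
$$U_t(f)=\max_{q\in\mathcal G}\,[f\cdot q+\beta_t(q)].$$
The first line of (1) gives $U_{t-1}(f)=\min_pU_t(f^p)$, where
$$f^p(b)=\max_a\,[f(a)+\psi_t(a,b)]+1-p(b).$$
Starting from $f=0$, choose a minimizer $p_t$ and replace $f$ by $f^{p_t}$, for $t=1,\dots,T$. Each step is a linear program of constant size and preserves the value. The final quantity $\max_b f(b)$ is the adversary's best response payoff against $p_1,\dots,p_T$, and it equals $\Omega(\psi)$. □

### 3.2 Enforcing Ties

The reward for a tie is bounded. It nevertheless acts as a hard constraint when the competing potentials are small, by the following standard fact.

**Lemma 1.** *Let $G$ be concave and piecewise linear on $\mathcal M$, with set of maximizers $Z$. There is $\gamma>0$ such that, for every affine $\ell$ with $|\ell|<\gamma/2$ on $\mathcal M$, the maximizers of $G+\ell$ are the maximizers of $\ell$ on $Z$.*

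*Proof.* Cover $\mathcal M$ by finitely many polytopes on which $G$ is affine. Choose $\gamma$ so that $G\le\max G-\gamma$ at each of their vertices outside $Z$. No such vertex maximizes $G+\ell$. Every maximizer is a convex combination of maximizing vertices, and $Z$ is convex. □

### 3.3 No Consistent Game Has Short Messages

One might hope to recover a recursion by changing the payoff matrix or the decoder. No change that preserves consistency can do so.

**Theorem 2.** *Let $k\ge4$. For every consistent game there is $c>0$ such that, for all sufficiently large $T$, every message at length $T$ has dimension at least $cT$.*

*Proof.* **Step 1: what consistency forces.** A *cell* is a set of the form $\operatorname{argmax}_\nu[\psi_1\cdot\nu+h(\nu)]$, and we say that $\psi_1$ exposes it. Since $h$ is concave and piecewise linear, the cells are finitely many polytopes whose relative interiors partition the simplex of tables.

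For cells $G,G'$, let $X(G,G')$ be the intersection of the set of right marginals of $G$ with the set of left marginals of $G'$. We claim that, for some tag $a$,
$$X(G,G')\subseteq B_a:=\{q:\ q(a)=\max_bq(b)\}.\tag{3}$$
Take $T=2$ and potentials $\psi$ that expose $G$ and $G'$. Each $q\in X(G,G')$ is the middle marginal of a flow in $G\times G'$. That flow is optimal in (1), so $\psi$ minimizes the expected training loss under the corresponding Markov distribution. The tag decoded from $\psi$ at position 1 must then be a mode of every such $q$. This proves (3).

**Step 2: three transitions.** Give tags above 4 zero mass, and consider the two segments
$$Q(z)=(\tfrac13+z,\ \tfrac13+z,\ \tfrac13-2z,\ 0),\qquad 0\le z\le\tfrac16,$$
$$R(z)=(\tfrac13-z,\ \tfrac13-z,\ \tfrac13-z,\ 3z),\qquad 0\le z\le\tfrac1{12}.$$
If $B_a$ contains an interior point of either segment, then that segment is a face of $B_a$.

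Table 1: Transitions between the two segments.

| Type | Allowed tag pairs | Left marginal | Right marginal | Relation |
|---|---|---|---|---|
| 1 | 11, 22, 33, 14, 23 | $Q(z)$ | $R(z')$ | $z'=z/2$ |
| 2 | 11, 22, 33, 41, 42 | $R(z)$ | $Q(z')$ | $z'=z/2$ |
| 3 | 11, 22, 33, 31, 32 | $Q(z)$ | $Q(z')$ | $z'\ge z$ |

In each row of Table 1, a probability table on the allowed pairs with the given marginals exists exactly when the relation holds. It is then unique and affine in the parameters. Its two off-diagonal entries equal $3z/2$ for types 1 and 2, and $z'-z$ for type 3.

Finitely many affine functions have constant signs on a sufficiently short segment $0<z<\kappa$, and on a sufficiently thin wedge $0<z<\kappa$, $z<z'<(1+\kappa)z$. So there are cells $G_1,G_2$ whose relative interiors contain the tables of types 1 and 2 on such a segment. Likewise, there is a cell $G_3$ whose relative interior contains the tables of type 3 on such a wedge. Every table in $G_i$ uses only the pairs allowed for type $i$, because a nonnegative coordinate that vanishes at a relative interior point vanishes on the whole cell.

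Linear maps preserve relative interiors. For small $z>0$, the point $R(z)$ is therefore relatively interior to both sets defining $X(G_1,G_2)$, and hence to their intersection. A convex subset of $B_a$ with a relative interior point in a face lies entirely in that face. By (3), $X(G_1,G_2)$ lies on the segment $R$. In the same way, $X(G_2,G_3)$, $X(G_3,G_3)$, and $X(G_3,G_1)$ lie on $Q$.

**Step 3: the chain.** Fix $L$ with $4^{1/L}<1+\kappa$. A *round* consists of $G_1$, $G_2$, and $L$ copies of $G_3$. Let $n=\lfloor(T-1)/(L+2)\rfloor$. Form a prefix of length $T$ from one or more copies of $G_3$ followed by $n$ rounds, and continue it by one copy of $G_1$. Choose potentials that expose these cells.

The optimal flows form the polytope $Z$ of flows whose tables lie in the prescribed cells. It is nonempty, since all parameters may be zero. By Step 2, the marginal of such a flow after $j$ rounds is some $Q(z_j)$. Put $w_j=4^jz_j$, which is an affine function of that marginal. Table 1 gives
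$$0\le w_0\le w_1\le\dots\le w_n,\qquad w_j\le4^j.$$

Fix a small $r>0$, independent of $n$. A round can send any $z\le r$ to $z/4$, and it can send $r$ to $r$. Thus, for each $i$, $Z$ contains a flow with $w_j=r4^{\min(i,j)}$ for all $j$. It follows that
$$W_i:=\max\{w_n:\ \mu\in Z,\ w_i=w_n\}$$
satisfies $r4^i\le W_i\le4^i$. Consequently, the set $I=\{i:W_i>W_{i-1}\}$ meets every interval of more than $\log_4(1/r)$ consecutive indices, and $|I|=\Omega(T)$.

**Step 4: recovering the potentials.** Add to the objective the term
$$\ell=\lambda w_n-\sum_{j=1}^n\sigma_j(w_j-w_{j-1}),$$
with positive coefficients. Place the $\sigma$ terms in the potentials of the prefix and the $\lambda$ term in the continuation. For small coefficients, Lemma 1 shows that the game value is a constant plus $F(\sigma,\lambda)=\max_Z\ell$.

Suppose that $\sigma_j\le\lambda/\Gamma$ for $j\le i$ and $\sigma_j\ge\Gamma\lambda$ for $j>i$. At a vertex of $Z$ with $w_n>w_i$, we have $\ell\le\lambda(4^n-\Gamma(w_n-w_i))$. At a vertex with $w_n=w_i$, we have $\lambda(w_n-4^n/\Gamma)\le\ell\le\lambda w_n$. There are finitely many vertices. So for one sufficiently large $\Gamma>1$ and every $i$, all maximizers lie in
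$$Z_i=\{\mu\in Z:\ w_i=w_n=W_i\}.$$

Set $\lambda_i=\epsilon\Gamma^{3i}$ with $\epsilon$ small, and let $\sigma_j$ range over $(\Gamma\lambda_{j-1},\lambda_j/\Gamma)$. Then $F(\sigma,\lambda_i)$ depends only on $\sigma_1,\dots,\sigma_i$. If $i\in I$, then $w_i>w_{i-1}$ throughout $Z_i$, so $F(\sigma,\lambda_i)$ is strictly decreasing in $\sigma_i$.

Fix the coordinates of $\sigma$ outside $I$. Two choices of $\sigma$ that first differ at $i\in I$ give different values under the continuation with $\lambda=\lambda_i$. Any message is therefore continuous and injective on an open subset of $\mathbb R^{|I|}$. By invariance of domain, its dimension is at least $|I|$. □

### 3.4 The Four-Tag Game Is P-Complete

We first show that repeatedly folding the real line can evaluate a circuit. Evaluating monotone circuits of fan-in two is P-complete [Goldschlager, 1977]. Let $g(x)=\max(x,-3x)$.

**Lemma 2.** *Given a monotone circuit with $N$ gates and its inputs, one can compute in NC dyadic rationals $b_0,\dots,b_n$ and $\tau>0$, with $n=6N$, such that the recursion*
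$$s_0=b_0,\qquad s_i=g(s_{i-1})+b_i$$
*ends at $s_n=\tau$ if the output is true and at $s_n=-\tau$ otherwise.*

*Proof.* Consider a conditional subtraction $x'=x-a\,I(x\ge c)$ with $a>0$. Suppose that $x'\ge0$ and
$$x\le c-a/4\quad\text{or}\quad c\le x\le c+3a/4.\tag{4}$$
In both cases, substitution gives $g(g(x-c)-3a/4)=3(c-a/4-x')$. Hence
$$g\Big(g\big(g(x-c)-\tfrac34a\big)-3c+\tfrac34a\Big)=9x'.\tag{5}$$
Since $g$ is positively homogeneous, the factor 9 can be absorbed by scaling all later constants. It remains to evaluate the circuit by $2N$ subtractions satisfying (4).

Number the gates in topological order, and connect the output gate by one wire to a dummy gate $N+1$. Before processing gate $i$, we maintain
$$x=\sum_{j\ge i}d_j8^{-j},$$
where $d_j\in\{0,1,2\}$ counts the true wires entering gate $j$ from circuit inputs and processed gates. The initial $x$ is read directly from the instance.

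Work in units of $8^{-i}$. Then $x$ is its leading digit $d_i$ plus a remainder in $[0,2/7]$. Let
$$e=\sum_{j>i}(\text{number of wires from }i\text{ to }j)\,8^{i-j}\le2/7.$$
Perform two subtractions:

1. Use $c=2$, with $a=1-e$ for an AND gate and $a=1$ for an OR gate.
2. Use $c=1$, with $a=1$ for an AND gate and $a=1-e$ for an OR gate.

The first takes effect when both inputs are true, and the second when at least one is. Together they clear the leading digit and add $e$ exactly when gate $i$ is true. This preserves the invariant.

At each subtraction, the leading digit is at most $c$, the remainder is in $[0,2/7]$, and $5/7\le a\le1$. Thus (4) holds and $x'\ge0$.

At the end, $x=8^{-N-1}$ if the output is true, and $x=0$ otherwise. Take $\tau=\frac12\,9^{2N}8^{-N-1}$ and $b_n=-\tau$. Every constant has $O(N)$ bits and is computed from the instance by sums, products, and powers, all in NC. □

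**Theorem 3.** *Fix $k\ge4$. Given rational potentials for the Hamming game, it is P-complete to decide whether some optimal flow has $q_1(3)>0$. Hardness holds under the promise that $q_1(3)=0$ for all optimal flows or $q_1(3)=1/3$ for all of them. Computing the value, or an equilibrium strategy of either player, is P-hard.*

*Proof.* Membership in P follows by linear programming.

For hardness, let $T=2n+1$, and give tags 1 and 2 a unary potential of $1/2$ at every position $t\ge1$. Together with the Hamming term, position $t$ contributes
$$1-\max_aq_t(a)+\tfrac12\big(q_t(1)+q_t(2)\big)\le1,$$
with equality exactly when tags 1 and 2 tie for the largest mass. Between positions $1,\dots,T$, allow the following transitions, and give all others potential $-1$:

- From an odd position: $1\to\{3,4\}$ and $\{2,3\}\to\{1,2\}$.
- From an even position: $3\to3$ and $\{1,2,4\}\to\{1,2\}$.

The objective is at most $T$. It equals $T$ on the set $Z$ of flows that use only allowed transitions and have all the ties.

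For a flow in $Z$, the marginal at an odd position is $(\frac{1-m}2,\frac{1-m}2,m,0)$ with $0\le m\le1/3$. At the next position, tags 1 and 2 each have mass $(1+m)/4$. Tags 3 and 4 share the mass $(1-m)/2$, and neither may exceed $(1+m)/4$. The mass of tag 3 can therefore be any $m'$ with
$$(1-3m)/4\le m'\le(1+m)/4.$$
It is passed unchanged to the next odd position. In the coordinates $x_j=3q_{2j+1}(3)$, the projection of $Z$ is thus exactly the polytope of Klee–Minty type
$$0\le x_0\le1,\qquad \tfrac34-\tfrac34x_{j-1}\le x_j\le\tfrac34+\tfrac14x_{j-1}\quad(1\le j\le n).\tag{6}$$

Given $x_{j-1}$, the maximum of $\lambda x_j$ in (6) is $\frac34\lambda+\frac14g(\lambda)x_{j-1}$. To maximize $\sum_jc_jx_j$, eliminate $x_n,\dots,x_1$ in turn. What remains is a constant plus $\lambda_0x_0$, where
$$\lambda_n=c_n,\qquad \lambda_{j-1}=c_{j-1}+\tfrac14g(\lambda_j).$$
Choose $c_{n-i}=\epsilon4^{-i}b_i$, with the $b_i$ of Lemma 2. Then $\lambda_{n-i}=\epsilon4^{-i}s_i$. Every maximizer therefore has $x_0=1$ if the circuit output is true, and $x_0=0$ otherwise.

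Add $\sum_jc_jx_j$ to the game through unary potentials on tag 3. The polytopes $\Pi$ in the proof of Theorem 1 are defined by constraints with coefficients in $\{0,\pm1\}$ in $D=k^2T$ variables. By Cramer's rule, each vertex has a common denominator of at most $D!$. Lemma 1 therefore holds with $\gamma=1/(2\,D!)$, and we may take $\epsilon=2^{-\mathrm{poly}(N)}$. This proves the first two claims and hardness for the adversary.

The number $|\lambda_0|=\epsilon4^{-n}\tau$ is known in advance. Lowering $c_0$ by it changes the value exactly when the output is true, so two values decide the circuit. Finally, an equilibrium predictor gives the value through one Viterbi computation, which is in NC. □

**Corollary 1.** *Linear optimization is P-complete when each inequality involves at most two consecutive variables. This holds even for the fixed polytopes (6), with only the objective as input and the question of whether some maximizer has $x_0=1$.*

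## 4 Fixed Models and Approximate Inference

The potentials in Section 3 are specified to high precision. With more tags, that precision is unnecessary.

### 4.1 Simulating Narrow Linear Programs

Fix a constant $w$. Call a family of linear programs with size parameter $N$ *narrow* if the following hold:

- Variables range over $[0,1]$. There are $\mathrm{poly}(N)$ equations, each with integer coefficients and constant term of total absolute value at most $w$.
- The objective is a sum of $\mathrm{poly}(N)$ terms, each a variable or its negative.
- The equations and objective terms are ordered so that, at any point, at most $w$ variables are between their first and last appearances.
- Any point of the cube that violates each equation by at most $\delta$ is within $\mathrm{poly}(N)\,\delta$ of a feasible point in every coordinate.

In this section, a potential of $-\infty$ forbids a transition. By the first line of (1), it may be replaced by a negative number of magnitude $O(T)$.

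**Lemma 3.** *For each $w$, there are a number of tags $k$ and a finite set of potential tables with the following property. Every narrow program can be converted in NC into a Hamming game that uses these tables, has length $T=\mathrm{poly}(N)$, and has value $T$ plus the maximum of the program.*

*Proof.* Divide the tags into a constant number of groups of size $K$, where $K$ is large relative to $w$. One group is a reservoir, and the others are registers. Mass moves freely inside a group. By default it cannot leave its group, but a transition table can force all of it, or permit any part of it, to move to another group.

At each position, designate a nonempty set $D$ of tags and give each of them potential $1/|D|$. Together with the Hamming term, this contributes one minus the *defect*
$$\max_aq_t(a)-\frac1{|D|}\sum_{a\in D}q_t(a)\ \ge0.$$
There are three kinds of positions:

- *Initialization.* All mass is confined to a set $D$ of $K$ tags, one in a *unit register* and the rest in the reservoir. The unit mass $u$ never changes afterwards. The defect is at least $|u-1/K|/K$.
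- *Test.* Two registers are each confined to one tag, and these two tags form $D$. The defect is at least half the difference of their masses. If the masses are equal and at least $1/K$, spreading every other group evenly makes the defect zero.
- *Idle.* The unit register is confined to one tag, which forms $D$. The defect can be made zero if $u=1/K$.

Store a variable $x$ as a register of mass $u+x/K$. To copy a register, draw mass from the reservoir and test it against the original. To create a variable, make two copies of the unit, return any part of one to the reservoir, and merge the rest.

After substituting the stored masses and using $u$ for $1/K$, an equation says that two sums of variable registers and units are equal. Add a unit to both sides, build the sums by copying and merging, and test them. Return registers to the reservoir when they are no longer needed. For an objective term $\pm x$, use an idle position with additional potential $\pm K$ on the register of $x$ and $\mp K$ on the unit register. Finally, repeat the initialization and every test $\rho$ times.

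Each feasible point gives a flow with no defect, because the registers hold only $O(w)/K<1$ mass in total. Conversely, take any permitted flow, and let $\delta$ be the largest of $|u-1/K|$ and the differences at its tests. Its total defect is at least $\rho\delta/K$. Its stored values are within $O(\delta)$ of $[0,1]$ and violate each equation by $O(\delta)$. Their objective therefore exceeds the maximum by at most $\mathrm{poly}(N)\,\delta$. For a sufficiently large polynomial $\rho$, every optimal flow has $\delta=0$. □

### 4.2 Results

A finite set of tables defines a fixed AST model over a finite alphabet: each input symbol names the table used at its position.

**Theorem 4.** *There is a fixed AST model, with finitely many tags and input symbols, for which both statements below hold.*

*(a) Every instance of the monotone circuit value problem can be converted in NC into an input on which every equilibrium predictor outputs the circuit's value as its last tag, with probability one.*

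*(b) Any summary of prefixes of length at most $T$ that determines the game value to within additive error 1, for every continuation, needs $T^{\Omega(1)}$ bits in the worst case.*

*Proof.* (a) Write the inequalities in (6) as equations with slack variables, ordered from $j=n$ down to $j=1$. The coefficients $c_j$ are dyadic, and we may assume $|c_j|<1$. Introduce successive halves $x_{j,0}=x_j$ and $2x_{j,i}=x_{j,i-1}$. The binary expansion of $c_j$ expresses $c_jx_j$ as a signed sum of these variables.

Append the equations $v_0=x_0$, $4v_i=2v_{i-1}+1$ for $1\le i\le r$, and $v_r+\bar v=1$. Choose $r=\mathrm{poly}(N)$ with $2^{-r}<|\lambda_0|$.

This program is narrow. To repair an approximate solution, project $x_1,\dots,x_n$ successively onto their intervals in (6), and then recompute the other variables. The interval endpoints and the halving recursions are 1-Lipschitz, so the errors accumulate only additively.

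Apply Lemma 3, and end the sequence with a single, unrepeated test of $v_r$ against $\bar v$. This subtracts
$$|v_r-\tfrac12|/K=2^{-r}|x_0-\tfrac12|/K$$
from the objective. The new term is Lipschitz in the register masses, so the proof of Lemma 3 still applies. By the choice of $r$, the optimal $x_0$ is still the circuit's value.

Thus some optimal flow has a unique mode at the last position. It is the tag of $v_r$ if the output is true, and the tag of $\bar v$ otherwise. Every equilibrium predictor is a best response to this flow, and must output that tag.

(b) Let $N$ be a power of two and $b\in\{0,1\}^{N-1}$. Compute $1/N$ by halving, and the numbers $j/N$ by repeated addition. Keep a free variable $x$, and impose $x-j/N=r_j-s_j$ for $j<N$. Give the prefix the objective $-3N\sum_jb_jr_j$. Give the continuation the objective $3Nix$, where $1\le i\le N$.

These programs are narrow: an error $\delta$ per equation changes each $j/N$ by $O(N\delta)$, and $r_j,s_j$ can be adjusted to absorb it. Use the same $\rho$ for all of them, and pad the prefixes with idle positions to a common length $\mathrm{poly}(N)$.

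Apart from the length term, the game value is $3N$ times
$$\max_{0\le x\le1}\Big[ix-\sum_jb_j\,(x-j/N)_+\Big].$$
This maximum is the sum of the first $i$ entries in the increasing list $\{j/N:b_j=1\}$, padded with ones. For distinct $b$ and $b'$, the first index at which their lists differ gives game values at least 3 apart. All $2^{N-1}$ prefixes therefore need different summaries. □

For comparison, a fixed model with rational potentials has Viterbi scores of $O(\log T)$ bits. So does the three-tag recursion of Theorem 1.

Coarse approximation remains easy. For any fixed $k$, running (2) with multiples of $1/N$ loses at most $T/N$ in the Hamming game. Indeed, by flow integrality, an optimal flow is a convex combination of such flows whose marginals are within $1/N$ of its own, and one of them has at least its potential. Our lower bounds concern exact inference and, in Theorem 4(b), a bounded total error over the whole sequence.

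## 5 Conclusion

Adversarial sequence tagging admits an exact Viterbi recursion precisely when there are at most three tags. From four tags on, the ties required by consistency let the chain rescale probabilities. This forces messages of linear dimension in every consistent game of the form (1), and it makes the Hamming game P-complete.

Two questions remain open. Theorem 2 does not cover smooth surrogates, or margins that depend on the observed tags, and it would be useful to know whether one of these can combine short messages with a linear regret bound. Our results also leave room for a nearly linear sequential algorithm that solves the four-tag game exactly by revisiting the chain.
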